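# How Many Probes Preserve the Rank? Network Tomography under *f* Link Failures and Consistent Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a network with $m$ links and no failures, a basis of at most $m$ paths yields everything that the candidate paths can measure. We ask how many paths must be selected in advance so that, whichever $f$ links fail, the surviving probes have the same rank as all surviving candidates. We assume that $f$ is a constant, that the network is undirected, and that routes are fixed and consistent, as unique shortest paths are. We show that two failures can force $\Omega(m^{3/2})$ probes, even in a planar network, and that $O(m^{3/2}\log m)$ probes suffice in planar networks for every $f$. In general networks, the worst case lies between $\Omega(m^{2-1/(\lfloor f/2\rfloor+1)})$ and $O(m^{2-1/(f+1)}\log m)$. We leave this gap open, but prove that the lower bound is tight for the weaker goal of covering the same links. Finally, if each probe may depend on earlier outcomes, a number of probes linear in the rank suffices on every topology.

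## I. INTRODUCTION

Network tomography infers additive link metrics, such as delays, from end-to-end measurements between monitors. Each measured path contributes one linear equation. Since the candidate paths usually far outnumber their rank, it is customary to probe only a basis [2], [3].

A basis is fragile. Tati, Silvestri, He and La Porta [1] plot the surviving rank against the number of concurrent link failures, and find that bases fall below the complete candidate set [1, Fig. 3]. They then maximize the expected rank under a given probing budget. Their plot raises a complementary question: *how large must the budget be for the gap to vanish under every set of at most $f$ link failures?*

If $f$ individual *paths* failed, $f+1$ successive bases would be enough [4], [5]. A failed *link*, however, removes many paths at once, and the links are also the coordinates of the linear system. We show that this changes the answer by a polynomial factor.

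All our results are for a constant $f$ and for undirected networks with fixed, consistent routes. Let $m$ be the number of links, $\rho\le m$ the rank of the candidate paths, and $k=\lfloor f/2\rfloor$. We make four contributions, summarized in Table I.

- For $f\ge2$, we determine the worst-case number of probes on planar networks up to one logarithmic factor. The lower bound holds when the candidates are all source–destination shortest paths, which is the setting evaluated in [1].
- For general networks and $f\ge 2$, we show that the worst case is $m^{2-\Theta(1/f)}$. It is subquadratic for each $f$, but no exponent below 2 works for all $f$.
- For preserving the set of covered links, we obtain the exact order $\Theta(m^{2-1/(k+1)})$. The exponent rises only at every second failure.
- We give an adaptive algorithm that measures a basis of the surviving paths with $O(\rho)$ probes, without being told which links failed.

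| Goal | Networks | Always sufficient | Necessary in the worst case |
|---|---|---|---|
| Rank, static | planar | $O(m^{3/2}\log m)$ | $\Omega(m^{3/2})$ |
| Rank, static | treewidth $t$ | $O(t\rho\log^2 m)$ | $\Omega(t\rho)$, for $t=O(\sqrt m)$ |
| Rank, static | all | $O(m^{2-1/(f+1)}\log m)$ | $\Omega(m^{2-1/(k+1)})$ |
| Coverage, static | all | $O(m^{2-1/(k+1)})$ | $\Omega(m^{2-1/(k+1)})$ |
| Rank, adaptive | all | $O(\rho)$ | $\rho$ |

TABLE I: Number of probes under consistent routing, for constant $f\ge2$.

Section II gives the model and an example, and Section III states the problem. Sections IV and V treat static and adaptive probing. Section VI constructs worst-case networks. Section VII discusses earlier work, and Section VIII concludes. Proofs are in the appendix.

## II. TOMOGRAPHY UNDER WORST-CASE FAILURES

### A. Background

The network is a connected undirected graph $G=(V,E)$ with $n$ nodes and $m$ links. The set $R_M$ of *candidate paths* consists of distinct simple paths, each with at least one link. We identify a path with its 0/1 vector in $\mathbb R^E$. We write $r(R)$ for the rank of a set $R$ of paths, and $\rho=r(R_M)$.

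**Definition 1 (Consistent routing).** *Routing is consistent if any two candidates that both visit nodes $u$ and $v$ have the same subpath between $u$ and $v$.*

Unique shortest paths under positive link weights are consistent. We assume consistency unless stated otherwise.

For $F\subseteq E$, let $R-F$ be the set of paths in $R$ that contain no link of $F$. These paths *survive* $F$. As in [1], failures persist during the measurement, and failed paths are not rerouted.

### B. Impact of two link failures

A *chain* is a path whose nodes have *positions* $0,\dots,L$. Join a left chain and a right chain by a *central link* $z$, as in Figure 1.

```
x_L -- ... -- x_1 -- x_0 ===z=== y_0 -- y_1 -- ... -- y_L
```
Fig. 1: Two chains and their central link.

For $0\le i\le L$, let the candidate $q_i$ run from $x_i$ to $y_{L-i}$. Suppose that the links just beyond the two ends of $q_i$ fail. Every other $q_j$ extends further on one side, so $q_i$ is the only survivor that contains $z$. Hence no $q_i$ can be omitted.

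Now take $L$ left chains and $L$ right chains. Give each left–right pair its own central link and its own $L+1$ candidates. The network has $3L^2$ links, so a basis has at most $3L^2$ paths. Yet all $L^2(L+1)$ candidates are needed to withstand two failures.

## III. PROBLEM FORMULATION

### A. Preserving sets

**Definition 2 (Preserving sets).** *A set $S\subseteq R_M$ is $f$-rank-preserving if $r(S-F)=r(R_M-F)$ whenever $|F|\le f$. It is $f$-cover-preserving if $S-F$ and $R_M-F$ cover the same links whenever $|F|\le f$.*

The survivors of a rank-preserving set span the same space as all surviving candidates. They therefore identify the same links and determine the metric of every surviving candidate.

The survivors of a cover-preserving set certify the same links as working. Sets with equal spans cover the same links, so every rank-preserving set is cover-preserving.

### B. Relation to expected rank

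Let links fail independently with probability $p$. The expected rank $ER$ of [1] satisfies

$$ER(R_M)-ER(S)=\sum_{F\subseteq E}p^{|F|}(1-p)^{m-|F|}\big(r(R_M-F)-r(S-F)\big).$$

All terms are nonnegative. Thus, on a fixed network, $S$ is $f$-rank-preserving exactly when its loss in expected rank is $O(p^{f+1})$ as $p\to0$.

### C. Problem statement

We seek the worst-case size of a smallest preserving set. Throughout, $f\ge1$ is fixed, hidden constants depend only on $f$, and logarithms are to base 2.

Some assumption on routing is needed for a subquadratic answer. Place $L$ diamonds (pairs of parallel two-link branches) in series. Attach $L$ sources to one end and $L$ destinations to the other. Let the paths to destination $j$ use the lower branch of diamond $j$ and the upper branch elsewhere. If an upper link of diamond $j$ fails, each path to $j$ is the only survivor on its source's link. With this inconsistent routing, one failure forces $L^2=\Omega(m^2)$ probes.

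## IV. PROBING WITHOUT FEEDBACK

### A. The Prune algorithm

Algorithm 1 has a rank version and a cover version. Both run in polynomial time, since there are $O(m^f)$ failure sets.

**Algorithm 1: Prune**
```
1  S = R_M
2  forall q in R_M do
3      if, for every F with |F| <= f, removing q leaves the rank
       (cover version: the covered links) of S - F unchanged then
4          S = S \ {q}
5  return S
```

By line 3, the output is preserving. We bound its size through the following property.

**Definition 3 (Critical sets).** *A set $S\subseteq R_M$ is rank-critical if each $q\in S$ survives some set $F_q$ of at most $f$ links and lies outside the span of the other paths of $S-F_q$. It is cover-critical if each $q\in S$ has a set $F_q$ of at most $f$ links and a link $z_q$ such that $q$ is the unique path of $S-F_q$ containing $z_q$.*

The condition on $q$ remains true when other paths are deleted. Hence subsets of critical sets are critical. A path kept in line 3 satisfies its condition at that moment, so the output of Prune is critical.

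### B. Congestion of critical sets

The main step is to show that few paths of a critical set visit any one node. By consistency, these paths lie in a tree. We order the tree so that, with constant probability, the failures associated with a path affect only nodes that come later than its ends.

For a rooted tree $T$, let $T[u]$ be the path from the root to $u$.

**Lemma 4.** *Every rooted tree $T$ has a random linear order $\preceq$ of its nodes with the following property. If $|F|\le f$ and $T[u]$ avoids $F$, then with probability at least $2^{-f}$, every $T[u']$ with $u'\preceq u$ avoids $F$.*

**Lemma 5.** *Let $S\subseteq R_M$ have rank $s\ge1$, and suppose that all its paths visit a common node. If $S$ is rank-critical, then $|S|\le 6\cdot4^f s\log(6s)$. If $S$ is cover-critical, then $|S|\le6\cdot4^f s$.*

### C. Size of preserving sets

Combining Lemma 5 with random sampling, or with separators, gives our bounds for rank.

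**Theorem 6.** *Under consistent routing, Prune finds an $f$-rank-preserving set of size*

1. *$O\big(\rho\,(n\log n)^{f/(f+1)}\big)$ in every network;*
2. *$O(\rho\sqrt n\log n)$ in planar networks;*
3. *$O(\rho\,t\log^2 n)$ in networks of treewidth $t$.*

The entries of Table I follow from $\rho\le m$ and $n\le m+1$.

For coverage we can do better. The paths through a link extend into two disjoint trees, and only the failures in one of the two contribute to the exponent.

**Theorem 7.** *Under consistent routing, Prune finds an $f$-cover-preserving set of size $O(m^{2-1/(k+1)})$, where $k=\lfloor f/2\rfloor$.*

## V. PROBING WITH FEEDBACK

Suppose now that the outcome of each probe is seen before the next is chosen. A cover-critical set may be large, but by Lemma 5 few of its paths can fail. Its other paths need to be probed only when they increase the rank.

Algorithm 2 uses this to learn which candidates survive (lines 1–4). It then completes a basis (lines 5–7).

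**Algorithm 2: Adaptive probing**
```
1  S = output of the cover version of Prune;  B = empty set
2  forall q in S do
3      if q is not in span(B) then
4          probe q, and add q to B if the probe succeeds
5  U = set of links covered by B
6  forall q in R_M whose links all lie in U do
7      if q is not in span(B) then probe q and add q to B
8  return B
```

**Theorem 8.** *Suppose that routing is consistent and that an unknown set $F$ of at most $f$ links has failed. Algorithm 2 measures a basis of $R_M-F$ with at most $(1+6f4^f)\rho$ probes.*

When no link fails, any method needs $\rho$ probes to measure a basis. The bound is therefore optimal up to a constant factor.

## VI. WORST-CASE NETWORKS

### A. Setup

In Section II-B we chose the candidates by hand. From now on each monitor is a source or a destination, and the shortest path of *every* source–destination pair is a candidate. The following lemma diverts the pairs that we do not want.

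**Lemma 9.** *Let $G_0$ be a connected graph with positive weights. Let $X,Y$ be disjoint node sets with labels $\lambda:X\cup Y\to\{0,\dots,L\}$, such that each $x\in X$ and $y\in Y$ are joined by a unique shortest path. Add a node $o$. For each $v\in X\cup Y$, add a monitor $\mu_v$ adjacent to $v$ and $o$. The new links can be given positive weights such that the unique shortest path from $\mu_x$ to $\mu_y$ is*

- *$\mu_x,o,\mu_y$ if $\lambda(x)+\lambda(y)<L$;*
- *the shortest $x$–$y$ path of $G_0$, extended to the two monitors, otherwise.*

We apply the lemma to two graphs $G_0$. In both, chain links have weight 1, labels are positions on chains, and $W$ is sufficiently large. The sources are the monitors of $X$, and the destinations are those of $Y$.

*The layered network.* Fix $k\ge1$ and put $P=2L+1$. On each of two sides, take a chain $C(\ell,a)$ for every level $\ell\in\{1,\dots,k\}$ and every $a\in\mathbb Z_P^k$. Let $\mathbf e_\ell$ be the $\ell$-th unit vector, and put $\phi(i)=(4i-2L-1)^2$. Add the following links.

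- On each side, for $\ell<k$ and $0\le i\le L$, a *connector* of weight $W+\phi(i)-i$ joins position $i$ of $C(\ell,a)$ to position 0 of $C(\ell+1,a+i\mathbf e_\ell)$.
- Whenever $a_\ell=b_\ell$ for all $\ell<k$, a *central link* of weight $W$ joins position 0 of the left chain $C(1,a)$ to position 0 of the right chain $C(1,b)$.

The sets $X$ and $Y$ consist of the nodes of the left and right chains of level $k$.

*The grid network.* Take the nodes $(\alpha,\beta)\in\{0,\dots,L\}^2$ other than $(0,0)$. For $1\le\alpha,\beta\le L$, join $(\alpha,\beta)$ to $(\alpha,\beta-1)$ by a *row link* of weight $W-\alpha$, and to $(\alpha-1,\beta)$ by a *column link* of weight $W$. Make each $(\alpha,0)$ position 0 of a left chain, and each $(0,\beta)$ position 0 of a right chain. The sets $X$ and $Y$ consist of the nodes of the left and right chains.

### B. Results

**Theorem 10.** *For fixed $k\ge1$, the layered network has $m=\Theta(L^{k+1})$ links, treewidth $O(L^k)$, and unique shortest source–destination paths. Every $2k$-cover-preserving set, and hence every $2k$-rank-preserving set, has size at least*
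$$(2L+1)^{k+1}(L+1)^k=\Omega\big(m^{2-1/(k+1)}\big).$$

**Theorem 11.** *The grid network is planar, has $m=\Theta(L^2)$ links, and has unique shortest source–destination paths. Every 2-rank-preserving set has size at least $L^2(L+1)=\Omega(m^{3/2})$.*

Adding unused pendant links extends both bounds to all large $m$. For $k=1$, Theorem 10 gives networks of treewidth $O(L)$ that need $\Omega(L\rho)$ probes. This is the treewidth entry of Table I.

For $f=1$, Theorem 7 gives $O(m)$, which a star with a monitor at each leaf shows to be tight. Thus Theorem 7 is tight for every $f$.

## VII. RELATED WORK

To our knowledge, the worst-case size of rank-preserving sets under consistent routing has not been studied.

Chen et al. [2] and Zheng and Cao [3] select paths in the absence of failures. Tati et al. [1] optimize within a given budget, but do not bound the budget needed to avoid any loss. He et al. [7] place monitors so that links remain identifiable under topology changes. Bartolini et al. [8] bound the number of nodes whose failure can be identified with a given number of paths, including under consistent routing.

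In a matroid of rank $\rho$, at most $(f+1)\rho$ elements withstand $f$ element failures. See Bentert et al. [4] and, for minimum-cost bases, Dey and Kavitha [5]. Theorems 10 and 11 rule out any analogous linear bound for $f\ge2$ link failures. Adjiashvili et al. [6] approximate the cheapest set that contains a basis under each of a list of failure scenarios. Their guarantee is relative to the optimum, whereas we bound the optimum itself.

Several of our tools come from work on fault-tolerant subgraphs, where one keeps links and reroutes after a failure. Trees of chains, in which one failure per level selects a leaf, appear in Parter [9] and Bodwin et al. [10]. Seen from one central link, the layered network is a pair of such trees. Here the trees of different central links must share their chains, while all routes are shortest paths of the intact network. Forcing unique shortest paths by convexity or by weighted grids is also a known device [13], [14].

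The link sampling in our upper bounds follows Weimann and Yuster [11]. The cover half of Lemma 5 is similar in spirit to the $2^fn$ bound for fault-tolerant reachability [12]. Its rank half uses the classical union-by-size argument. The counting in Theorem 7 resembles the random-order proof of the set-pair inequality of Bollobás [15]. That inequality allows $\binom{L+f}{f}$ paths of length $L$ per link, which we reduce to $O(L^{\lfloor f/2\rfloor})$ using consistency.

## VIII. CONCLUSION

Under consistent routing, a static probing set that loses no rank to two link failures may have to be $\Omega(\sqrt m)$ times larger than a basis. For any constant number of failures, this factor is nearly the worst possible on planar networks, and feedback reduces it to a constant on every topology.

For general networks we determined the exact exponent for coverage, but not for rank. The rank exponent lies between $2-1/(\lfloor f/2\rfloor+1)$ and $2-1/(f+1)$. In particular, we do not know whether a near-linear static set always preserves the rank under a single link failure.

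## REFERENCES

[1] S. Tati, S. Silvestri, T. He, and T. La Porta, "Robust network tomography in the presence of failures," *IEEE ICDCS*, 2014.

[2] Y. Chen, D. Bindel, H. Song, and R. H. Katz, "An algebraic approach to practical and scalable overlay network monitoring," *ACM SIGCOMM*, 2004.

[3] Q. Zheng and G. Cao, "Minimizing probing cost and achieving identifiability in probe-based network link monitoring," *IEEE Trans. Computers*, vol. 62, no. 3, pp. 510–523.

[4] M. Bentert, F. V. Fomin, P. A. Golovach, and L. Morelle, "Fault-tolerant matroid bases," arXiv:2506.22010, 2025.

[5] D. Dey and T. Kavitha, "Low-cost arborescence under edge faults," arXiv:2605.13800, 2026.

[6] D. Adjiashvili, S. Stiller, and R. Zenklusen, "Bulk-robust combinatorial optimization," *Mathematical Programming*, 2015.

[7] T. He, L. Ma, A. Gkelias, K. K. Leung, A. Swami, and D. Towsley, "Robust monitor placement for network tomography in dynamic networks," *IEEE INFOCOM*, 2016.

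[8] N. Bartolini et al., "On fundamental bounds of failure identifiability by Boolean network tomography," arXiv:1903.10636, 2019.

[9] M. Parter, "Dual failure resilient BFS structure," *ACM PODC*, 2015.

[10] G. Bodwin, F. Grandoni, M. Parter, and V. Vassilevska Williams, "Preserving distances in very faulty graphs," *ICALP*, 2017.

[11] O. Weimann and R. Yuster, "Replacement paths and distance sensitivity oracles via fast matrix multiplication," *ACM Trans. Algorithms*, 2013.

[12] S. Baswana, K. Choudhary, and L. Roditty, "Fault-tolerant subgraph for single-source reachability: General and optimal," *SIAM J. Computing*, 2018.

[13] D. Coppersmith and M. Elkin, "Sparse sourcewise and pairwise distance preservers," *SIAM J. Discrete Math.*, 2006.

[14] C. Gavoille, D. Peleg, S. Pérennes, and R. Raz, "Distance labeling in graphs," *J. Algorithms*, 2004.

[15] B. Bollobás, "On generalized graphs," *Acta Math. Acad. Sci. Hungar.*, 1965.

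[16] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Applied Math.*, 1979.

[17] N. Robertson and P. D. Seymour, "Graph minors. II. Algorithmic aspects of tree-width," *J. Algorithms*, 1986.

## APPENDIX

**Lemma 4** *(random order of a tree).*

*Proof:* Order the children of each node uniformly and independently, and let $\preceq$ be the resulting preorder.

Consider a link of $F$ in $T$, with lower end $w$. It lies on $T[u']$ exactly when $u'$ is in the subtree of $w$. By assumption, $u$ is not in this subtree. We need the whole subtree to come after $u$.

If $w$ is a descendant of $u$, this always holds. Otherwise, assign the link to the lowest common ancestor $a$ of $u$ and $w$. It then suffices that the child of $a$ towards $u$ precedes the child towards $w$.

If $g_a$ links are assigned to $a$, all their conditions hold with probability at least $1/(g_a+1)\ge2^{-g_a}$. The choices at different nodes are independent, and $\sum_a g_a\le f$. ∎

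**Lemma 5** *(congestion of critical sets).*

*Proof:* Let $h$ be the common node. By consistency, all paths of $S$ that visit a node $u$ have the same subpath from $h$ to $u$. These subpaths are closed under taking prefixes, so they form a tree $T$ rooted at $h$. Name the ends of each $q\in S$ as $u_q$ and $v_q$, in any order. As vectors,

$$q=T[u_q]+T[v_q].\tag{1}$$

The vectors $T[u]$ with $u\ne h$ are linearly independent. By (1), every end other than $h$ must therefore be an end of some path in a fixed basis of $S$. So there are at most $2s+1\le3s$ distinct ends.

Draw independent orders $\preceq_1,\preceq_2$ from Lemma 4. Call $q$ *good* if $T[u]$ and $T[v]$ avoid $F_q$ for all $u\preceq_1u_q$ and $v\preceq_2v_q$. This has probability at least $4^{-f}$. Fix orders for which at least $4^{-f}|S|$ paths are good.

Form a bipartite graph $H$ on a left and a right copy of the set of ends, with an edge $(u_q,v_q)$ for each good $q$. It has at most $6s$ vertices, and it is simple by (1). Let $H_q$ be the subgraph induced by the left vertices $u\preceq_1u_q$ and the right vertices $v\preceq_2v_q$. For good $q$, every edge of $H_q$ is a path that survives $F_q$. It remains to count the edges of $H$.

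*Rank-critical case.* By (1), the alternating sum of the paths along a cycle of $H$ is zero. If $q$ lay on a cycle of $H_q$, it would be spanned by other survivors of $F_q$. Hence $q$ is a bridge of $H_q$. Charge $q$ to an end whose component in $H_q\setminus\{q\}$ has no more vertices than the component of the other end.

Suppose that a left vertex $u$ is charged by $q_1,\dots,q_c$, listed in increasing order of their right ends. Adding $q_i$ to $H_{q_i}\setminus\{q_i\}$ at least doubles the size of the component of $u$. Moreover, $H_{q_i}\subseteq H_{q_{i+1}}\setminus\{q_{i+1}\}$. Thus $2^c\le6s$. Right vertices are symmetric, so $H$ has at most $6s\log(6s)$ edges.

*Cover-critical case.* If $z_q$ lies on $T[u_q]$, charge $q$ to $u_q$. Every edge at $u_q$ is then a path containing $z_q$, so $q$ is the only edge of $H_q$ at $u_q$. This means that $v_q$ is the first neighbor of $u_q$ under $\preceq_2$. If $z_q$ lies on $T[v_q]$, charge $v_q$ and argue symmetrically. Each vertex is charged at most once, so $H$ has at most $6s$ edges. ∎

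**Theorem 6** *(size of rank-preserving sets).*

*Proof:* Let $S$ be the rank-critical output of Prune. Put $\gamma=6\cdot4^f\log(6\rho)$. Since $\rho\le n^2$, we have $\gamma=O(\log n)$.

*Part 1.* Fix an integer $L\ge1$. By Lemma 5, each node is on at most $\gamma\rho$ paths of $S$. Hence at most $\gamma\rho n/L$ paths of $S$ have more than $L$ links.

To count the others, put each link into a set $\Phi$ independently with probability $1/(L+1)$. Select $q\in S$ if $F_q\subseteq\Phi$ and $q$ avoids $\Phi$. Since $q$ avoids $F_q$, a path with at most $L$ links is selected with probability at least

$$(L+1)^{-f}\Big(1-\frac1{L+1}\Big)^{L}\ge\frac1{3(L+1)^{f}}.$$

If $q$ is selected, then all selected paths survive $F_q$, so $q$ is outside the span of the others. The selected paths are thus linearly independent, and there are at most $\rho$ of them. Taking expectations gives

$$|S|\le3(L+1)^f\rho+\gamma\rho n/L.$$

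Now take $L=\lceil(n\log n)^{1/(f+1)}\rceil$.

*Parts 2 and 3.* A *separator* of a graph with $n'$ nodes is a node set whose removal leaves components with at most $2n'/3$ nodes. Planar graphs have separators of size $O(\sqrt{n'})$ [16]. Graphs of treewidth at most $t$ have separators of size at most $t+1$ [17]. Both classes are closed under taking subgraphs.

Starting from $G$, remove such a separator and recurse on the components. Call the graphs that arise *pieces*. The pieces at depth $d$ are node-disjoint, and each has at most $(2/3)^dn$ nodes. Let $\sigma_d$ be the size of their largest separator.

Assign each path of $S$ to the deepest piece that contains it. The path must visit the separator of that piece. By Lemma 5, if the paths assigned to a piece at depth $d$ have rank $s$, there are at most $\sigma_d\gamma s$ of them.

Different pieces at one depth share no link, so these ranks sum to at most $\rho$. Hence $|S|\le\gamma\rho\sum_d\sigma_d$. The sum is $O(\sqrt n)$ for planar graphs and $O(t\log n)$ for treewidth $t$. ∎

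**Theorem 7** *(size of cover-preserving sets).*

*Proof:* Let $S$ be the cover-critical output of Prune, and put $L=\lceil m^{1/(k+1)}\rceil$. By Lemma 5, at most $6\cdot4^f\rho n/L=O(m^2/L)$ paths of $S$ have more than $L$ links.

Fix a link $z=xy$, and consider the paths $q\in S$ that have at most $L$ links and satisfy $z_q=z$. As in Lemma 5, their union is a tree. Deleting $z$ splits it into trees $T_1$ and $T_2$, rooted at $x$ and $y$. Each such path consists of some $T_1[u_q]$, the link $z$, and some $T_2[v_q]$.

One of the two trees contains at most $k$ links of $F_q$. We count the paths for which $T_1$ does. The other case is symmetric.

Put each link of $T_1$ into $\Phi$ independently with probability $1/(L+1)$. Independently, order $T_2$ by Lemma 4. Say that $q$ *wins* if

- every link of $F_q$ in $T_1$ belongs to $\Phi$,
- $q$ avoids $\Phi$, and
- $T_2[v]$ avoids $F_q$ for all $v\preceq v_q$.

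Each path wins with probability at least $2^{-f}(L+1)^{-k}/3$.

Suppose that distinct paths $q,q'$ both win, with $v_{q'}\preceq v_q$. The part of $q'$ in $T_1$ avoids $\Phi$, and hence avoids $F_q$. Its part in $T_2$ avoids $F_q$ by the third condition for $q$. Also $z\notin F_q$, because $q$ survives $F_q$. So $q'$ survives $F_q$ and contains $z_q$, a contradiction.

The winning events are therefore disjoint, and at most $3\cdot2^f(L+1)^k$ paths are counted. Summing over both cases and all links $z$ gives

$$|S|=O(mL^k+m^2/L)=O\big(m^{2-1/(k+1)}\big).\qquad∎$$

**Theorem 8** *(adaptive probing).*

*Proof:* After the loop in lines 2–4, $B$ is a basis of $S-F$. It therefore covers the same links as $S-F$. Since $S$ is cover-preserving, $U$ is the set of links covered by $R_M-F$.

In particular, $U\cap F=\emptyset$, and a candidate survives exactly when all its links lie in $U$. Thus every probe in line 7 succeeds, and the final $B$ is a basis of $R_M-F$.

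Each successful probe increases the rank of $B$, so at most $\rho$ probes succeed. Each unsuccessful probe is a distinct path of $S$ through a link of $F$. Lemma 5, applied at one end of each failed link, bounds their number by $f\cdot6\cdot4^f\rho$. ∎

**Lemma 9** *(diverting unwanted pairs).*

*Proof:* Let $D$ exceed the total weight of $G_0$, and put $K=4(L+1)D$. Give the link $\mu_vv$ weight $K$, and the link $\mu_vo$ weight $K+D(2\lambda(v)-L+\tfrac12)$. Every new link weighs more than $K-DL>3K/4$.

The best route from $\mu_x$ to $\mu_y$ whose interior lies in $G_0$ has weight strictly between $2K$ and $2K+D<3K$. A route through a third monitor uses at least four new links, so it weighs more than $3K$.

The only remaining route is $\mu_x,o,\mu_y$, of weight

$$2K+D\big(2(\lambda(x)+\lambda(y)-L)+1\big).$$

This is at most $2K-D$ if $\lambda(x)+\lambda(y)<L$, and at least $2K+D$ otherwise. ∎

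**Theorem 10** *(the layered network).*

*Proof:* *Size.* There are $2kP^k$ chains and $P^{k+1}$ central links. Each chain accounts for $O(L)$ further links, so $m=\Theta(L^{k+1})$. Deleting $o$ and position 0 of every chain leaves a forest. The treewidth is therefore at most $2kP^k+2$.

*Shortest paths in $G_0$.* The chains form $2k$ layers: left levels $k,\dots,1$, followed by right levels $1,\dots,k$. Connectors and central links join consecutive layers, so an $X$–$Y$ path uses at least $2k-1$ of them. Call it *direct* if it uses exactly $2k-1$. For large $W$, every direct path is shorter than every other $X$–$Y$ path.

A direct path visits one chain in each layer. Read it outwards from its central link, which joins $C(1,a)$ and $C(1,b)$. On level $\ell$, it runs from position 0 to some position $i_\ell$ on the left, and from position 0 to some position $j_\ell$ on the right. Its weight is

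$$(2k-1)W+i_k+j_k+\sum_{\ell<k}\big(\phi(i_\ell)+\phi(j_\ell)\big).$$

It ends on the chains with indices $a'=a+\sum_{\ell<k}i_\ell\mathbf e_\ell$ and $b'=b+\sum_{\ell<k}j_\ell\mathbf e_\ell$.

Fix the two ends, that is, $a',b',i_k,j_k$. The direct paths between them correspond bijectively to the choices of $(i_\ell,j_\ell)_{\ell<k}$ with

$$i_\ell-j_\ell\equiv a'_\ell-b'_\ell\pmod P.$$

Since $P=2L+1$, this congruence fixes the integer $i_\ell-j_\ell\in[-L,L]$. Now

$$\phi(i)+\phi(j)=2\big(2(i+j)-2L-1\big)^2+8(i-j)^2.$$

For a fixed difference in $[-L,L]$, exactly one of the sums $L$ and $L+1$ has the right parity. The resulting integers $i,j$ lie in $[0,L+\frac12]$, so they are valid positions, and they are the unique minimizer.

Hence every $x\in X$ and $y\in Y$ are joined by a unique shortest path. These shortest paths are exactly the direct paths with $i_\ell+j_\ell\in\{L,L+1\}$ for all $\ell<k$. Every chain is connected to level $k$, so $G_0$ is connected and Lemma 9 applies.

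*Necessary paths.* By the above and Lemma 9, every candidate that contains a central link satisfies

$$i_\ell+j_\ell\ge L\qquad(1\le\ell\le k).\tag{2}$$

Moreover, for every central link $z$ and every $(i_1,\dots,i_k)\in\{0,\dots,L\}^k$, there is a candidate $q$ through $z$ with these left positions and with $j_\ell=L-i_\ell$ for all $\ell$.

On each of the $2k$ chains of $q$, fail the link from the largest position visited by $q$ to the next position, if there is one. The path $q$ survives.

Let $q'$ be any surviving candidate through $z$, with positions $i'_\ell,j'_\ell$. It uses the same level-1 chains as $q$, so survival forces $i'_1\le i_1$ and $j'_1\le j_1$. By (2), both are equalities. Then $q'$ uses the same chains as $q$ on the next level, and induction gives $q'=q$.

Thus $q$ is the only survivor that covers $z$, and it belongs to every $2k$-cover-preserving set. There are $P^{k+1}(L+1)^k$ such paths. ∎

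**Theorem 11** *(the grid network).*

*Proof:* The grid and the $2L$ chains have $\Theta(L^2)$ links, and Lemma 9 adds $O(L^2)$ more. Draw the chains outside the grid, so that all nodes of $X\cup Y$ lie on the outer face. The node $o$ can be placed in that face and joined to each of them through its monitor without crossings. The network is therefore planar.

A path in $G_0$ from $(\alpha,0)$ to $(0,\beta)$ has at least $\alpha+\beta$ links. For large $W$, a shortest one has exactly that many, so its first coordinate never increases. Each of its $\beta$ row links then weighs at least $W-\alpha$, with equality only in row $\alpha$. The unique shortest path thus follows row $\alpha$ to $(\alpha,\beta)$ and turns into column $\beta$.

Since the chains are pendant, all shortest $X$–$Y$ paths are unique, and Lemma 9 applies. The candidates that turn at $(\alpha,\beta)$ are exactly those from position $i$ of left chain $\alpha$ to position $j$ of right chain $\beta$ with $i+j\ge L$.

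Fix $1\le\alpha,\beta\le L$. Define a linear functional $\psi$ on $\mathbb R^E$ with the following coefficients:

- $+1$ on the row link between $(\alpha,\beta-1)$ and $(\alpha,\beta)$;
- $-1$ on the next link of that row, if $\beta<L$;
- $0$ on all other links.

Then $\psi$ equals 1 on the candidates that turn at $(\alpha,\beta)$, and 0 on all other candidates.

For $0\le i\le L$, let $q$ be the candidate that turns at $(\alpha,\beta)$ and has positions $i$ and $L-i$. Fail the chain links just beyond these two positions, where they exist. Then $q$ is the only survivor with $\psi\ne0$, so the other survivors do not span it.

Hence $q$ belongs to every 2-rank-preserving set. There are $L^2(L+1)$ choices of $(\alpha,\beta,i)$. ∎
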